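# Implicit Annealing and a Phase Transition at the Exponential Scale Parameterization in Mean-Field Black Box Variational Inference near a Manifold of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of black box variational inference usually pass the scales through an exponential or a softplus, although convergence theory has mostly favored optimizing them directly. We show that in non-identifiable models the usual choice can have an advantage that grows without bound with the amount of data $N$. We consider smooth posteriors proportional to $e^{-NV-P}$. The function $V$ is minimized on a compact manifold, grows quadratically away from it, and has positive curvature along every coordinate axis there. A mean-field approximation is initialized near the manifold with small scales and trained by one-sample stochastic gradient descent, with a step size that is a small multiple of $1/N$. Among parameterizations with $\psi'=\psi^p$, the exponential ($p=1$) is a threshold. For $p=1$, and for softplus, the iterates anneal implicitly: they follow a gradient flow along the manifold that does not depend on $N$. If this flow reaches its global minimum and the prior is constant on the manifold, a short finishing step gives a near-optimal approximation with $O(\log N)$ gradient evaluations in total. For $0\le p<1$, which includes the linear parameterization, the location stays frozen for $\Omega(N)$ iterations. For $p>1$, it can settle during the first $N$ iterations only where a different functional is nearly stationary. The resulting $\log N$ versus $N$ separation holds for two-layer linear networks with weight decay and distinct leading singular values, for almost every initial mode and scale profile.

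## 1 INTRODUCTION

Black box variational inference (BBVI; Ranganath et al., 2014) fits a variational posterior by applying stochastic gradient descent (SGD) to the evidence lower bound (ELBO). The scales of the variational posterior must stay positive, so they are commonly written as $\sigma=\psi(\omega)$, with $\psi$ the exponential (Kucukelbir et al., 2017) or the softplus (Blundell et al., 2015).

Convergence guarantees have pointed the other way. The linear parameterization preserves the smoothness and strong convexity of the target (Domke, 2020), while non-linear ones destroy strong convexity (Kim et al., 2023). Hotti et al. (2024) argued that non-linear parameterizations nevertheless help on large datasets, because they damp the gradient when the scales are small. They supported this with smoothness bounds, variance bounds and experiments. These bounds do not decide whether such a parameterization ever needs fundamentally fewer iterations, or whether the exponential is special.

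We answer both questions for models whose modes form a manifold, as happens when there is a continuous symmetry. In such models the ELBO must choose a point on the manifold. The part of the ELBO that makes this choice is of order one, while the curvature across the manifold is of order $N$. A step size of order $1/N$ therefore suggests that the choice takes order $N$ iterations.

The exponential parameterization avoids this cost, and the damping identified by Hotti et al. (2024) is the reason. Informally, the force that moves the location along the manifold is proportional to $\sigma^2$. If $\psi'=\psi^p$ with $p>0$, then $\sigma^2$ decays like $k^{-1/p}$ in the iteration count $k$, until it reaches order $1/N$. For $p<1$ this is summable, so the location stops early. For $p=1$ it is the harmonic series, so the location keeps moving. Moreover, for $p=1$ the variances decay in inverse proportion to the curvatures, which is the proportion that the ELBO asks for.

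Under the model assumptions and the small-scale initialization of Section 3, our contributions are the following.

- For the exponential and softplus parameterizations, we prove that one-sample BBVI with a small constant step size tracks an $N$-free gradient flow. When that flow reaches its global minimum, the iterates become near-optimal for a tempered posterior after a number of steps that does not depend on $N$ (Theorem 4.2).
- For $0\le p<1$, we prove that the location is frozen for $\Omega(N)$ iterations under every deterministic schedule of step sizes at most $c/N$. This covers projected and proximal SGD with linear scales (Theorem 4.3).
- When the prior is constant on the manifold, the flow reaches its global minimum, and the initial mode is suboptimal, we obtain a separation of $O(\log N)$ versus $\Omega(N)$ gradient evaluations (Corollary 4.4).
- For $p>1$, we show that a run that settles within $N$ iterations has wrongly proportioned scales, unless all coordinate curvatures agree (Theorem 4.5).
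- We verify the hypotheses for two-layer linear networks with weight decay and distinct leading singular values (Proposition 5.1).

## 2 RELATED WORK

Rates for BBVI with linear scales were established by Domke et al. (2023) and Kim et al. (2023), and refined by Kim et al. (2025, 2026). For natural gradient and exponential-integrator variants, see Sun et al. (2025) and Che et al. (2026). The optimality guarantees in these works rest on log-concavity or on Gaussian structure. A posterior whose modes form a closed manifold of positive dimension is not log-concave.

The slow motion of noisy gradient methods along a manifold of minimizers was analyzed by Li et al. (2022), building on Katzenberger (1991). For isotropic weight noise of a fixed size, the motion decreases the trace of the Hessian (Orvieto et al., 2023; Shalova et al., 2024). In BBVI the size of the noise is learned, and both the speed and the destination of the motion depend on how it is parameterized. Wenger et al. (2026) and Marusic et al. (2026) study learned noise with a linearly parameterized covariance factor and no entropy term. They treat the implicit bias in linear models and the stability of large step sizes.

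Annealing is normally imposed on variational inference through an explicit schedule (Mandt et al., 2016; Fogliani et al., 2026). Precisions that accumulate curvature over time appear in the method of Khan et al. (2017). Preferring minima that admit a large axis-aligned box goes back to Hochreiter and Schmidhuber (1997). It is known that factorized approximations break rotational symmetry (Lucas et al., 2019), and that weakly broken symmetries slow down gradient descent (Bamler and Mandt, 2018; Bao et al., 2020).

Our proofs combine the decomposition into tangential and normal motion from this literature with the ODE method of stochastic approximation (Benaïm, 1999). To our knowledge, the threshold at the exponential and the separation in $N$ are new.

## 3 BACKGROUND

**Notation** Scalar functions and products of vectors act elementwise. The constants $c,C>0$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on $V$, $P$, the base distribution, the parameterization, and the pair $(y^\circ,w^\circ)$ introduced below. In particular, they never depend on $N$.

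**Models with a manifold of modes** The target is $\log p(x,z)=-NV(z)-P(z)+\text{const}$ for $z\in\mathbb R^d$. Here $V$ is the loss per observation and $P$ is the negative log prior.

**Assumption 3.1.**

1. *$V$ and $P$ are smooth, they and each of their derivatives grow at most polynomially, and $P$ is bounded below.*
2. *$\Gamma=\{V=0\}$ is a non-empty compact smooth submanifold without boundary, and $V(z)\ge c\,\mathrm{dist}(z,\Gamma)^2$ for all $z$.*
3. *The curvatures $h_i=\partial_i^2V$ are positive on $\Gamma$.*

Given (2), condition (3) says that no coordinate axis is tangent to $\Gamma$. We write $r(\mu)=\mathrm{dist}(\mu,\Gamma)$, $\Pi$ for the nearest-point projection onto $\Gamma$, and $\nabla_\Gamma$ for the gradient along $\Gamma$.

**Variational inference** We use the mean-field location-scale family $z=\mu+\sigma\epsilon$. The components of $\epsilon$ are i.i.d. and symmetric, with unit variance, a positive density, and finite moments of all orders. The Gaussian is one example.

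For finite $n\le N$ and $\beta=n/N$, the tempered posterior is proportional to $p(x,z)^\beta$. Up to a constant, its negative ELBO is
$$F_n(\mu,\sigma)=n\,\mathbb E V(\mu+\sigma\epsilon)+\beta\,\mathbb EP(\mu+\sigma\epsilon)-\sum_i\log\sigma_i .$$
We measure accuracy by the excess KL divergence $\Delta_n=F_n-\inf F_n$. Thus $\Delta_N$ refers to the posterior itself.

**Black box variational inference** One-sample SGD on $F_N$ with step size $\gamma/N$ reads
$$\mu_{k+1}=\mu_k-\gamma g_k,\qquad \omega_{k+1}=\omega_k-\gamma\,\psi'(\omega_k)\Big(\epsilon_kg_k-\frac1{N\sigma_k}\Big),\tag{1}$$
where $\sigma_k=\psi(\omega_k)$ and $g_k=(\nabla V+\nabla P/N)(\mu_k+\sigma_k\epsilon_k)$. Step sizes of order $1/N$ are what the curvature in $\mu$ permits. We allow $N=\infty$, with $1/N=0$, which is training on the expected loss alone.

**Scale parameterizations** For $p\ge0$, let $\psi_p(\omega)=(1+(1-p)\omega)^{1/(1-p)}$, with $\psi_1=\exp$. Then $\psi_p'=\psi_p^p$. Up to an affine change of $\omega$, the values $p=0,1,2,3$ optimize the scale, its logarithm, its inverse, and the precision. The softplus satisfies $\psi'=1-e^{-\psi}$, and we assign it the index $p=1$.

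For $p<1$, positivity has to be enforced. Following Domke (2020), each step is followed by a projection onto $\sigma_i\ge\sigma_{\min}=\kappa/\sqrt N$, for a fixed $\kappa>0$. For $p=0$ we also allow the proximal update, in which $\sigma_{k+1,i}$ is the larger root of
$$\sigma^2-(\sigma_{k,i}-\gamma\epsilon_{k,i}g_{k,i})\,\sigma=\gamma/N .$$

**Initialization** Fix a mode $y^\circ\in\Gamma$ and a scale profile $w^\circ\in\mathbb R^d$. All methods start from
$$\|\mu_0-y^\circ\|\le\rho_0,\qquad \sigma_0=\rho_0e^{w^\circ},\qquad\text{where }\rho_0\le c\text{ and }N\ge\rho_0^{-4}.\tag{2}$$
This describes starting at a point estimate with small scales. Assumption 3.1 and (2) are in force throughout.

### 3.1 The Reduced Objective

For $y\in\Gamma$ and $w\in\mathbb R^d$, define
$$G(y,w)=\sum_{i=1}^d\Big(\tfrac12e^{2w_i}h_i(y)-w_i-\tfrac12\Big),\qquad R(y)=\min_wG(y,w)=\tfrac12\sum_{i=1}^d\log h_i(y).$$
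The function $R$ is the mean-field version of the negative log Occam factor. Let $R_*=\min_\Gamma R$.

The *reduced flow* $\Phi_t$ is the gradient flow of $G$ on $\Gamma\times\mathbb R^d$:
$$\dot y=-\tfrac12\sum_ie^{2w_i}\nabla_\Gamma h_i(y),\qquad \dot w=1-e^{2w}h(y).$$
It involves neither $N$ nor $\gamma$. Since $G$ has compact sublevel sets, $G(\Phi_t(y^\circ,w^\circ))$ decreases to a limit $R_\infty$, which is a critical value of $R$.

## 4 THEORETICAL RESULTS

We first record that $G$ describes the ELBO when the amount of data is large.

**Lemma 4.1.** *For every $A>0$ there is $C_A$ such that the following hold for all finite $n\in[C_A,N]$, with $\beta=n/N$.*

1. *If $r(\mu)\le c$ and $\|\sigma\|\le An^{-1/2}$, then, with $y=\Pi(\mu)$ and $w=\log(\sqrt n\,\sigma)$,*
$$\Big|\Delta_n(\mu,\sigma)-nV(\mu)-G(y,w)-\beta P(y)+\min_\Gamma(R+\beta P)\Big|\le C_A\big(r(\mu)+n^{-1/2}\big).$$
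2. *If $\Delta_n(\mu,\sigma)\le A$, then $r(\mu)+\|\sigma\|\le C_An^{-1/2}$.*

*Proof.* See Appendix B.1. □

### 4.1 Implicit Annealing

For $p=1$, define the effective sample size, the inverse temperature and the clock by
$$n_k=N-(N-\rho_0^{-2})(1-2\gamma/N)^k,\qquad \beta_k=n_k/N,\qquad t_k=\sum_{j<k}\gamma/n_j .$$
For $N=\infty$ we set $n_k=\rho_0^{-2}+2\gamma k$. While $\gamma k\ll N$, the clock $t_k$ grows like $\frac12\log k$.

Let $y_k=\Pi(\mu_k)$, $w_k=\log(\sqrt{n_k}\,\sigma_k)$ and $\zeta_k=(y_k,w_k)$. The horizon is $T=\lfloor N^{3/2}\rfloor$ if $P$ is constant on $\Gamma$, and $T=\lfloor N\rfloor$ otherwise.

**Theorem 4.2.** *Let $\psi$ be the exponential or the softplus, and let $\eta,\delta\in(0,\frac12)$. There are $\gamma_0>0$ and $\Lambda\ge1$, independent of $N$, with the following property. Suppose that*
$$\gamma\le\gamma_0,\qquad\rho_0\le c\gamma^2\delta,\qquad N\ge k_0:=\lceil\Lambda/(\gamma\rho_0^2)\rceil .$$

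1. *With probability at least $1-\delta$, two statements hold. First, $\|\zeta_l-\Phi_{t_l-t_k}(\zeta_k)\|\le C_S\gamma$ whenever $k\le l\le T$ and $t_l-t_k\le S$, where $C_S$ depends on $S$. Second,*
$$r(\mu_k)\le\eta\quad\text{and}\quad G(\zeta_k)\le R_\infty+\eta\qquad\text{for all }k_0\le k\le T .$$
2. *For each $k_0\le k\le T$, with probability at least $1-\delta$,*
$$\Delta_{n_k}(\mu_k,\sigma_k)\le R_\infty-R_*+\eta .$$
3. *Let $N<\infty$ and let $P$ be constant on $\Gamma$. Starting from $\mu_{k_0}$, take $\lceil C\gamma^{-1}\log N\rceil$ gradient steps of size $\gamma$ on $V$ to obtain $\hat\mu$, and set $\hat\sigma=\sqrt{\beta_{k_0}}\,\sigma_{k_0}$. With probability at least $1-\delta$,*
$$\Delta_N(\hat\mu,\hat\sigma)\le R_\infty-R_*+\eta .$$

*If the reduced flow from $(y^\circ,w^\circ)$ converges to a point whose first component is a non-degenerate local minimizer of $R$, one can take $\gamma_0=c\eta\delta$ and $\Lambda=\eta^{-C}$.*

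*Proof.* See Appendices B.2 and B.3. □

The update (1) contains no temperature. Even so, when $R_\infty=R_*$, a single run solves the variational problem at every inverse temperature $\beta_k$ with $k_0\le k\le T$. Reaching $\beta_k\approx1$ still takes order $N$ iterations. The choice of mode and the proportions of the scales, however, are settled by iteration $k_0$. What remains is a known common factor in the scales and a small error normal to $\Gamma$. Part (3) removes both.

The case $N=\infty$ is also informative. The entropy term is then absent from the training objective, yet the iterates still descend the Occam factor that the entropy would have produced.

### 4.2 Freezing below the Exponential

**Theorem 4.3.** *Let $\psi=\psi_p$ with $0\le p<1$, and replace $\gamma$ in (1) by any deterministic sequence $0\le\gamma_j\le c$. For every $0<\eta\le c$ and every $k$,*
$$\mathbb P\Big(\max_{j\le k}\|\mu_j-y^\circ\|>\eta\Big)\le\frac{C}{\eta^2}\Big(\rho_0^{2-2p}+\frac kN\Big).$$
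*Moreover, if $N<\infty$ and $\|\mu-y^\circ\|\le\eta$, then for every $\sigma$,*
$$\Delta_N(\mu,\sigma)\ge(R+P)(y^\circ)-\min_\Gamma(R+P)-C(\eta+N^{-1/2}).$$

*Proof.* See Appendix B.4. □

The second bound holds for every $\sigma$, so no correction of the scales can compensate for the frozen location.

**Corollary 4.4.** *Suppose that $P$ is constant on $\Gamma$ and that $R_\infty=R_*<R(y^\circ)$. Fix $p\in[0,1)$, $\delta\in(0,\frac12)$ and $0<\eta<\frac12(R(y^\circ)-R_*)$. There are $\gamma,\rho_0,\theta>0$ such that, for all large finite $N$, each of the following holds with probability at least $1-\delta$.*

1. *The exponential or softplus parameterization, followed by the finishing step of Theorem 4.2(3), attains $\Delta_N\le\eta$ with $O_{\eta,\delta}(\log N)$ gradient evaluations.*
2. *With $\psi_p$ and any step sizes allowed in Theorem 4.3, none of the first $\theta N$ iterates attains $\Delta_N\le\eta$. This remains true after any number of gradient steps of size $\gamma$ on $V$ and any change of the scales.*

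*Proof.* See Appendix B.4. □

### 4.3 Beyond the Exponential

For $p>1$, define on $\Gamma$
$$R_p=\frac{p}{2(p-1)}\sum_ih_i^{1-1/p},\qquad D_p=\frac d2\log\frac{\frac1d\sum_ih_i^{1-1/p}}{\prod_ih_i^{(1-1/p)/d}} .$$
By the inequality of arithmetic and geometric means, $D_p(y)>0$ unless all the $h_i(y)$ are equal.

**Theorem 4.5.** *Let $\psi=\psi_p$ with $p>1$, let $\delta\in(0,\frac12)$, and suppose that $\gamma\le\eta\le c$ and $\rho_0\le c\gamma^2\delta$. With probability at least $1-\delta$, the following holds for all $y\in\Gamma$ and all $k,l$ with $\eta^{-C}(k+\rho_0^{-2p}/\gamma)\le l\le N$. If $\|\mu_j-y\|\le\eta$ for all $k\le j\le l$, then*
$$\|\nabla_\Gamma R_p(y)\|\le C\eta,$$
*and $\Delta_n(\mu_l,\sigma_l)\ge D_p(y)-C\eta$ for every finite $n\in[\rho_0^{-2},N]$.*

*Proof.* See Appendix B.5. □

Stronger damping therefore changes the problem being solved. A run that settles does so near a point where $R_p$ is almost stationary. If $D_p$ is positive there, the result is suboptimal at every temperature in the stated range.

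## 5 EXAMPLE

**Setup** Consider a two-layer linear network with whitened inputs and weight decay $\nu>0$. Let $P=0$ and
$$V(A,B)=\tfrac12\|AB^\top-Y\|_F^2+\tfrac\nu2\big(\|A\|_F^2+\|B\|_F^2\big)-\text{const},$$
where $A\in\mathbb R^{m_1\times q}$, $B\in\mathbb R^{m_2\times q}$, $2\le q\le\min(m_1,m_2)$, and the constant makes $\min V=0$. Assume that the singular values of $Y$ satisfy $s_1>\dots>s_q>\max(\nu,s_{q+1})$, with $s_{q+1}=0$ if there are only $q$ of them. Let $\Sigma=\mathrm{diag}(s_1,\dots,s_q)$, and let $U_1,U_2$ contain the leading $q$ left and right singular vectors.

**Proposition 5.1.** *Assumption 3.1 holds, with*
$$\Gamma=\big\{\big(U_1(\Sigma-\nu I)^{1/2}Q,\ U_2(\Sigma-\nu I)^{1/2}Q\big):Q\in O(q)\big\},\qquad R=\frac{m_1+m_2}2\sum_{j=1}^q\log(Q^\top\Sigma Q)_{jj}.$$
*The minimizers of $R$ are the signed permutation matrices, and they are non-degenerate. For almost every $(y^\circ,w^\circ)$, the reduced flow converges to a global minimizer of $G$, and $R_\infty=R_*<R(y^\circ)$.*

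*Proof.* See Appendix B.6. □

**Results** The mean-field optimum aligns each hidden unit with one pair of singular vectors. For almost every $(y^\circ,w^\circ)$, the exponential and softplus parameterizations find this alignment in a number of iterations that is polynomial in $1/(\eta\delta)$ and independent of $N$. With small initial scales, every $\psi_p$ with $p<1$ needs $\Omega(N)$ iterations. For $p>1$ we have $D_p>0$ at every minimizer of $R$, because the curvatures there are the distinct numbers $s_j$. Hence, within the family $\psi_p$, only $p=1$ has the annealing property of Theorem 4.2.

## 6 LIMITATIONS

The results concern mean-field families and plain SGD with exact evaluations of $\nabla V$. They do not cover data subsampling or adaptive optimizers. The function $V$ is held fixed as $N$ grows, the initialization is local, and we do not track how the constants depend on the dimension.

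The fast phase ignores the prior. This is why the $O(\log N)$ bound requires a prior that is constant on $\Gamma$. Theorem 4.3 is a lower bound for the update (1), and it does not apply to a linear parameterization combined with an explicit annealing schedule. For $p>1$ we give necessary conditions for settling and do not prove convergence. We report no numerical experiments.

## 7 CONCLUSION

Near a manifold of modes, the scale parameterization acts as a cooling schedule. Below the exponential, the scales collapse before the location can move. Above it, they cool in the wrong proportions. At the exponential, plain BBVI follows the tempered variational problems, and under the conditions of Corollary 4.4 this reduces the cost from $\Omega(N)$ to $O(\log N)$ gradient evaluations.

## A EXTERNAL RESULTS

**Theorem A.1** (Sard, 1942). *The critical values of a $C^\infty$ real function on a manifold have Lebesgue measure zero.*

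**Theorem A.2** (Łojasiewicz, 1984). *A gradient trajectory of a real-analytic function on a real-analytic Riemannian manifold converges to a point if it stays in a compact set.*

**Theorem A.3** (Lee et al., 2019). *Let $\Phi$ be a $C^1$ map of a manifold to itself whose differential is invertible everywhere. The points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a null set.*

## B PROOFS

We use the following consequences of Assumption 3.1. For $y\in\Gamma$, the Hessian $H(y)=\nabla^2V(y)$ vanishes on the tangent space, and its eigenvalues on the normal space are at least some $a>0$. The map $\Pi$ is smooth near $\Gamma$ and constant on normal fibers, and $D\Pi(y)$ is the orthogonal projector onto the tangent space. Thus, for $\mu$ near $\Gamma$ and $y=\Pi(\mu)$,
$$D\Pi(\mu)H(y)=0,\qquad D\Pi(\mu)=D\Pi(y)+O(r(\mu)).\tag{3}$$

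A gradient step $\mu'=\mu-\gamma\nabla V(\mu)$ with $\gamma,r(\mu)\le c$ has $\nabla V(\mu)=H(y)(\mu-y)+O(r(\mu)^2)$. By (3),
$$\|\Pi(\mu')-\Pi(\mu)\|\le C\gamma\,r(\mu)^2,\qquad r(\mu')\le(1-a\gamma/2)\,r(\mu).\tag{4}$$

### B.1 Proof of Lemma 4.1

Write $r=r(\mu)$. For $r,\|\sigma\|\le c$, Taylor's theorem and polynomial growth give
$$\mathbb EV=V(\mu)+\tfrac12\sum_i\sigma_i^2h_i(y)+O\big((r+\|\sigma\|)\|\sigma\|^2\big),\qquad\mathbb EP=P(y)+O(r+\|\sigma\|).$$
If $\|\sigma\|\le An^{-1/2}$, it follows that
$$F_n=\tfrac d2(1+\log n)+nV(\mu)+G(y,w)+\beta P(y)+O_A(r+n^{-1/2}).\tag{5}$$
Take $\mu$ to be a minimizer of $R+\beta P$ on $\Gamma$ and $\sigma=(nh(\mu))^{-1/2}$. This shows
$$\inf F_n\le\tfrac d2(1+\log n)+\min_\Gamma(R+\beta P)+O(n^{-1/2}).\tag{6}$$

We claim that $\mathbb EV\ge c(r^2+\|\sigma\|^2)$ for all $\mu$ and all $\sigma\ge0$. Near $\Gamma\times\{0\}$ this follows from the Taylor expansion. For large $\|\mu\|^2+\|\sigma\|^2$ it follows from quadratic growth. On the remaining compact set, $\mathbb EV$ is continuous and positive. Indeed, $\mathbb EV=0$ forces $\mu+\sigma\epsilon\in\Gamma$ for every $\epsilon$, and a compact set contains no line. This proves the claim.

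With $v_i=n\sigma_i^2$, the claim gives
$$F_n-\tfrac d2\log n\ge cnr^2+\sum_i\big(cv_i-\tfrac12\log v_i\big)-C .$$
Together with (6), this proves part (2). Hence (5) applies to every point with $\Delta_n\le1$. Since $V\ge0$ and $G\ge R$, equality holds in (6) up to $O(n^{-1/2})$. Subtracting this from (5) proves part (1). □

### B.2 An Averaging Lemma

For any index $p\ge1$, set $n_0=\rho_0^{-2}$ and
$$n_{k+1}^p=n_k^p+2p\gamma(1-\beta_k),\qquad\beta_k=n_k/N,\qquad\rho_k=n_k^{-1/2},$$
$$b_k=\gamma\rho_k^{2p},\qquad\lambda_k=\rho_k^{2p-2},\qquad t_k=\sum_{j<k}b_j,\qquad w_k=\log(\sigma_k/\rho_k).$$
For $p=1$ this agrees with Section 4.1. For $p>1$ we take $T=\lfloor N\rfloor$. Write $y_k=\Pi(\mu_k)$ and $r_k=r(\mu_k)$.

**Lemma B.1.** *Let $p\ge1$, $\gamma\le c$ and $\rho_0\le c\gamma^2\delta$. There are a constant $W$ and an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $k\le l\le T$, we have $\|w_k\|_\infty\le W$, $r_k\le C\rho_k^{0.9}$, and*
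$$\Big\|w_l-w_k+\sum_{j=k}^{l-1}b_j\big(e^{2pw_j}h(y_j)-1\big)\Big\|\le C\gamma(1+t_l-t_k),\tag{7}$$
$$\Big\|\sum_{j=k}^{l-1}\Big[\lambda_j(y_{j+1}-y_j)+\frac{b_j}2\sum_ie^{2w_{j,i}}\nabla_\Gamma h_i(y_j)\Big]\Big\|\le C\gamma(1+t_l-t_k).\tag{8}$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\,n_kr_k^2]\le C\gamma+(1-a\gamma/2)^k$ for $k\le T$.*

*Proof.* Choose $W\ge\|w^\circ\|_\infty+2$ so large that $e^{2p(W-2)}h_i\ge2$ and $e^{-2p(W-2)}h_i\le\frac12$ on $\Gamma$ for all $i$. The hypotheses give $\rho_k^{0.7}\le\gamma$, which we use repeatedly.

*Step 1: the reference sequence.* For $k\le T$, the sequence $n_k$ is increasing and at most $N$, so $1/N\le\rho_k^2$. Also
$$-b_k\le\log(\rho_{k+1}/\rho_k)=-b_k(1-\beta_k)+O(b_k^2).\tag{9}$$
For $k\le N<\infty$ we have $n_k\le n_0+(2p\gamma N)^{1/p}\le n_0+2p\gamma N$, because $\gamma N\ge1$. Thus
$$\beta_k\le C\gamma\ \text{ for all }k\le T,\quad\text{unless }p=1\text{ and }P\text{ is constant on }\Gamma.\tag{10}$$
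While $\beta_k\le\frac12$, the quantity $n_k^p$ grows by at least $p\gamma$ per step. The case $\beta_k>\frac12$ arises only for $p=1$, and for at most $N^{3/2}$ steps. For fixed $m>p$, comparison with an integral therefore gives
$$\sum_{k<T}n_k^{-m}\le C_m\big(\gamma^{-1}n_0^{p-m}+N^{3/2-m}\big),\tag{11}$$
where the last term is present only for $p=1$ and $N<\infty$.

*Step 2: truncation.* Replace $\epsilon_{k,i}$ by zero whenever $|\epsilon_{k,i}|>\rho_k^{-0.1}$. The truncated coordinates are independent and symmetric, with variance $1-O(\rho_k)$. By Markov's inequality, a replacement occurs at step $k$ with probability at most $Cn_k^{-p-1}$. By (11), the truncated and original runs agree up to time $T$ except with probability $C\rho_0^2/\gamma\le\delta/4$.

From now on we study the truncated run. Let $\tau$ be the first $k$ with $\|w_k\|_\infty>W$, or $T$ if that is smaller.

*Step 3: one step of the location.* Fix $k<\tau$ and suppose inductively that $r_k\le C_2\rho_k^{0.9}$, with $C_2\ge1$ chosen below. We drop the index $k$, use primes for step $k+1$, and write $\mathbb E_k$ for the conditional expectation given the past. Put $e=\mu-y$, $H=H(y)$ and $\xi=e+\sigma\epsilon$. Then $\|\xi\|\le C\rho^{0.9}$ and
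$$g=H\xi+\tfrac12\nabla^3V(y)[\xi,\xi]+\nabla P(y)/N+O(\rho^{2.7}).\tag{12}$$
By (3),
$$y'-y=-\gamma D\Pi(y)\Big(\tfrac12\nabla^3V(y)[\xi,\xi]+\nabla P(y)/N\Big)+O\big(\gamma\rho^{2.7}+\gamma^2\|g\|^2\big).$$
In particular $\|y'-y\|\le C\gamma\rho^{1.8}$.

We have $\mathbb E_k\|g\|^2\le C(r^2+\rho^2)$, and the terms linear in $\epsilon$ have mean zero. Also $\gamma\lambda\sigma_i^2=be^{2w_i}$ and $\gamma\lambda/N=b\beta$, while (10) gives $\beta\|\nabla_\Gamma P\|\le C\gamma$. Hence
$$\lambda\,\mathbb E_k[y'-y]=-\frac b2\sum_ie^{2w_i}\nabla_\Gamma h_i(y)+O(\gamma b+\gamma\lambda r^2).\tag{13}$$

The normal component satisfies
$$e'=e-\gamma g-(y'-y)=(I-\gamma H)e-\gamma H(\sigma\epsilon)+O(\gamma\rho^{1.8}).$$
For small $\rho_0$, this gives $r'\le(1-a\gamma)r+C_1\gamma\rho^{0.9}$ with $C_1$ independent of $C_2$. Take $C_2=\max(1,2C_1/a)$. By (9) and $b\le a\gamma/2$, we get $r'\le C_2(\rho')^{0.9}$, which closes the induction. The same expansion of $e'$ yields
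$$\mathbb E_k(r')^2\le(1-a\gamma)r^2+C\gamma^2\rho^2,\qquad|(r')^2-r^2|\le C\gamma\rho^{1.8}.\tag{14}$$

*Step 4: one step of the scales.* For $\psi_p$ and for the softplus, at small $\sigma=\psi(\omega)$,
$$\psi'=\sigma^p(1+O(\sigma)),\qquad(\log\psi)'=\sigma^{p-1}(1+O(\sigma)),\qquad(\log\psi)''=O(\sigma^{2p-2}).$$
By (1), $|\omega_i'-\omega_i|\le C\gamma\rho^{p+0.8}$. The scale therefore changes by less than a factor of two along the step, and Taylor's theorem gives
$$\log\frac{\sigma_i'}{\sigma_i}=-\gamma\sigma_i^{2p-2}\big(1+O(\rho)\big)\Big(\sigma_i\epsilon_ig_i-\frac1N\Big)+O(\gamma^2\rho^{4p-0.4}).$$
By (12), $|\sigma_i\epsilon_ig_i|\le C\rho^{1.8}$ and $\mathbb E_k[\sigma_i\epsilon_ig_i]=\sigma_i^2h_i(y)+O(\rho^{2.7})$. Subtracting (9), we obtain $\|w'-w\|\le Cb\rho^{-0.2}$ and
$$\mathbb E_k[w'-w]=-b\big(e^{2pw}h(y)-1\big)+b\beta\big(e^{(2p-2)w}-1\big)+O(\gamma b).\tag{15}$$
The middle term is zero for $p=1$. For $p>1$ it is $O(\gamma b)$ by (10).

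*Step 5: the fluctuations.* Center each of $w_{k+1}-w_k$, $\lambda_k(y_{k+1}-y_k)$ and $\lambda_k(r_{k+1}^2-r_k^2)$ by its conditional mean, and sum over $k<\tau$. This gives three martingales with increments bounded by $Cb_k\rho_k^{-0.2}$. By (11) with $m=2p-0.2$, their total variance is at most $C\rho_0$. By Doob's inequality, all three stay below $\gamma$ in norm except with probability $C\rho_0/\gamma^2\le\delta/4$. Let $\mathcal E$ be the event that they do and that no truncation occurs.

On $\mathcal E$, for $k\le l\le\tau$, summing (15) gives (7). Next, multiply the first bound in (14) by $\lambda_j$ and sum. Since $\lambda_j$ is non-increasing, $\sum_{j=k}^{l-1}\lambda_j(r_j^2-r_{j+1}^2)\le\lambda_kr_k^2\le C\gamma$. Therefore
$$a\sum_{j=k}^{l-1}\gamma\lambda_jr_j^2\le C\gamma(1+t_l-t_k).$$
Summing (13) now gives (8).

*Step 6: the scales stay in the box.* Suppose that $w_{\tau,i}>W$ on $\mathcal E$. Let $k<\tau$ be the last index with $w_{k,i}\le W-2$. Increments are at most one, so $w_{k+1,i}\le W-1$. For $k<j<\tau$ we have $e^{2pw_{j,i}}h_i(y_j)-1\ge1$. With $s=t_\tau-t_{k+1}$, (7) gives
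$$w_{\tau,i}\le W-1-s+C\gamma(1+s)\le W,$$
a contradiction. The case $w_{\tau,i}<-W$ is the same, using $e^{2pw_{j,i}}h_i(y_j)-1\le-\frac12$. So on $\mathcal E$ the box is never left and $\tau=T$.

Finally, let $u_k=\mathbb E[\mathbf 1_{k\le\tau}\,n_kr_k^2]$, so that $u_0\le1$. By (9) and (14), $u_{k+1}\le(1-a\gamma/2)u_k+C\gamma^2$. This proves the last claim. □

**Lemma B.2.** *Let $X$ be a Lipschitz vector field on a compact set that is forward invariant under the flow $\varphi_t$ of $\dot x=-X(x)$. Let $x_j$ be a sequence in this set, let $b_j\le\theta$, and suppose that*
$$\Big\|x_l-x_k+\sum_{j=k}^{l-1}b_jX(x_j)\Big\|\le\theta(1+t_l-t_k)\quad\text{for all }k\le l .$$
*Then $\|x_l-\varphi_{t_l-t_k}(x_k)\|\le C_S\theta$ whenever $t_l-t_k\le S$.*

*Proof.* Let $d_l$ be the distance in question. Comparing the sum with the integral form of the flow gives $d_l\le\theta(1+S)+C\sum_jb_j^2+C\sum_{j=k}^{l-1}b_jd_j$. Since $\sum_jb_j^2\le\theta S$, the discrete Grönwall inequality completes the proof. □

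### B.3 Proof of Theorem 4.2

We work on the event $\mathcal E$. For $p=1$ we have $\lambda_j=1$, so (7) and (8) are the hypothesis of Lemma B.2 for the reduced flow, with $\theta=C\gamma$. The set $\Gamma\times[-W,W]^d$ is forward invariant by the choice of $W$. This proves the tracking bound in part (1). Note also that $\|\zeta_0-(y^\circ,w^\circ)\|\le2\rho_0\le\gamma$.

By Theorem A.1, $G$ has a regular value $L\in(R_\infty,R_\infty+\eta/4)$. Choose $S\ge0$ with $G(\Phi_S(y^\circ,w^\circ))<L$. If $\gamma_0$ is small, the tracking bound gives $G(\zeta_k)\le L$ at the first $k$ with $t_k\ge S$.

The set $\{G\le L\}$ is compact, and there is no critical point on the level $L$. Hence
$$\max\{G(\Phi_t(\zeta)):G(\zeta)\le L,\ 1\le t\le2\}<L .$$
Divide the remaining iterations into consecutive windows of clock length between 1 and 2, the last of which may be shorter. For small $\gamma_0$, induction shows that $G(\zeta_k)\le L$ at the start of every window. Inside a window, $G(\zeta_k)\le L+C\gamma$. Therefore
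$$G(\zeta_k)\le R_\infty+\eta/2\qquad\text{whenever }t_k\ge S\text{ and }k\le T.\tag{16}$$
Since $n_j\le n_0+2\gamma j$, we have $t_k\ge\frac12\log(1+2\gamma k\rho_0^2)$. So (16) holds for $k\ge k_0$ with $\Lambda=e^{2S}$. Together with $r_k\le C\rho_0^{0.9}\le C\gamma$, this proves part (1).

For part (2), Lemma 4.1(1) and (10) give
$$\Delta_{n_k}(\mu_k,\sigma_k)\le Cn_kr_k^2+G(\zeta_k)-R_*+C\gamma .$$
For $k\ge k_0$, Lemma B.1 gives $\mathbb E[\mathbf 1_{\mathcal E}\,n_kr_k^2]\le C\gamma$. If $\gamma\le c\eta\delta$, Markov's inequality shows that the first term exceeds $\eta/4$ on $\mathcal E$ with probability at most $\delta/2$. Part (2) now follows from (16).

For part (3), iterating (4) gives $r(\hat\mu)\le1/N$ and $\|\Pi(\hat\mu)-y_{k_0}\|\le Cr_{k_0}^2$. Also $\log(\sqrt N\hat\sigma)=w_{k_0}$. Lemma 4.1(1) with $n=N$ gives $\Delta_N(\hat\mu,\hat\sigma)\le G(\zeta_{k_0})-R_*+C\gamma$, and (16) applies.

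It remains to treat a flow converging to $\zeta_\infty=(y_\infty,w_\infty)$, where $y_\infty$ is a non-degenerate local minimizer of $R$. The $w$-block of the Hessian of $G$ at $\zeta_\infty$ is $2I$, and its Schur complement is the Hessian of $R$. So $\zeta_\infty$ is an exponentially stable equilibrium.

Consequently there are a ball around $\zeta_\infty$ and a time $S_1$ such that, on this ball, $\Phi_t$ at least halves the distance to $\zeta_\infty$ for $t\in[S_1,S_1+1]$. For $t\le S_1+1$, it multiplies that distance by at most $C$. For $\gamma\le c$, the iterates enter the ball of half the radius within clock time $C$. Each later window of length in $[S_1,S_1+1]$ halves the distance, up to an error $C\gamma$. Hence $\|\zeta_k-\zeta_\infty\|\le Ce^{-ct_k}+C\gamma$. This gives (16) with $S=C\log(1/\eta)$ whenever $\gamma\le c\eta$. □

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* We may assume $\rho_0\le\eta/8$, since otherwise the probability bound is trivial. Fix a small constant $a_1>0$, and let $\tau$ be the first time at which $r(\mu_j)>a_1$ or $\|\sigma_j\|>a_1$. Extend $\Pi$ from a neighborhood of $\{r\le a_1\}$ to a smooth map with bounded derivatives. No truncation is used here.

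Consider a step $j<\tau$. Drop the index, and write $s=\|\sigma\|$ and $\xi=\mu-y+\sigma\epsilon$. By polynomial growth,
$$\|g\|\le(r+s+1/N)\,\mathsf p(\epsilon),\qquad\|g-H(y)\xi\|\le(r^2+s^2+1/N)\,\mathsf p(\epsilon),$$
where $\mathsf p(\epsilon)=C(1+\|\epsilon\|)^C$ has finite moments of all orders. Taylor's theorem also gives $\mathbb E_jg=\nabla V(\mu)+O(s^2+1/N)$. Since $\|\nabla V(\mu)\|\ge cr$, we obtain, for $\gamma\le c$,
$$\mathbb E_jV(\mu')\le V(\mu)-c\gamma r^2+C\gamma(\gamma+a_1^2)s^2+C\gamma/N.\tag{17}$$
By (3),
$$\mathbb E_j\|y'-y\|\le C\gamma(r^2+s^2+1/N).\tag{18}$$

Subtract from $g_i$ its value at $\epsilon_i=0$, which is independent of $\epsilon_i$. Writing the difference as an integral of $\partial_i^2(V+P/N)$ gives
$$\mathbb E_j[\epsilon_ig_i]=\sigma_i\big(h_i(y)+O(r+s+1/N)\big)\ge c\sigma_i .$$

For the projected update, let $\omega_{\min}=\psi_p^{-1}(\sigma_{\min})$ and
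$$x_i=\omega_i-\omega_{\min}=\frac{\sigma_i^{1-p}-\sigma_{\min}^{1-p}}{1-p}\ge0 .$$
The projection does not increase $|x_i|$. We use three elementary bounds:
$$x_i\sigma_i^{p+1}\ge\tfrac12(\sigma_i^2-\sigma_{\min}^2),\qquad x_i\sigma_i^{p-1}\le\frac1{1-p},\qquad\frac{\sigma_i^{2p-2}}{N^2}\le\frac1{\kappa^2N}.$$
The first is Young's inequality. Expanding the square in (1) now gives
$$\mathbb E_j\|x'\|^2\le\|x\|^2-c\gamma s^2+C\gamma^2(r^2+s^2)+C\gamma/N.\tag{19}$$
For the proximal update, put $x=\sigma$. Its defining equation implies $(\sigma_i')^2\le(\sigma_i-\gamma\epsilon_ig_i)^2+2\gamma/N$, so (19) holds again.

Let $U=V(\mu)+\|x\|^2$. The constants in (17) and (19) do not depend on $a_1$ once it is small. For small $a_1$ and $\gamma_j\le c$, adding the two inequalities gives
$$\mathbb E_jU_{j+1}\le U_j-c\gamma_j(r_j^2+s_j^2)+C\gamma_j/N\qquad(j<\tau).$$
Put $K=\rho_0^{2-2p}+k/N$, and note that $U_0\le CK$. The maximal inequality for non-negative supermartingales gives
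$$\mathbb P\Big(\max_{j\le k}U_{j\wedge\tau}\ge c\eta^2\Big)\le CK/\eta^2 .$$
Summing the drift inequality and using (18) gives
$$\mathbb E\sum_{j<k\wedge\tau}\|y_{j+1}-y_j\|\le CK .$$

If $U_j<c\eta^2$ with $c$ small, then $r_j\le\eta/4\le a_1$ and $s_j\le a_1$. So, outside an event of probability $CK/\eta^2$, we have $\tau>k$, every $r_j$ with $j\le k$ is at most $\eta/4$, and the path of $y_j$ has length at most $\eta/2$. Since $\|y_0-y^\circ\|\le2\rho_0\le\eta/4$, the first claim follows.

For the second claim, let $A=1+\max_\Gamma(R+P)-\min_\Gamma(R+P)$. If $\Delta_N(\mu,\sigma)>A$, there is nothing to prove. Otherwise both parts of Lemma 4.1 apply. The claim then follows from $V\ge0$, $G\ge R$ and $\|\Pi(\mu)-y^\circ\|\le2\eta$. □

*Proof of Corollary 4.4.* Choose $\gamma$ from Theorem 4.2, for accuracy $\min(\eta,\frac14)$. Choose $\eta_1$ small compared with $R(y^\circ)-R_*$. Then choose $\rho_0\le c\gamma^2\delta$ and $\theta$ such that $C(\rho_0^{2-2p}+\theta)\le\delta\eta_1^2$.

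Part (1) is Theorem 4.2(3), because $k_0$ does not depend on $N$. For part (2), Theorem 4.3 keeps the first $\theta N$ locations within $\eta_1$ of $y^\circ$. By (4), further gradient steps on $V$ keep them within $C\eta_1$. The second claim of Theorem 4.3 then gives $\Delta_N\ge R(y^\circ)-R_*-C(\eta_1+N^{-1/2})>\eta$. □

### B.5 Proof of Theorem 4.5

We work on the event $\mathcal E$ of Lemma B.1. For $k\le j\le l$ we have $\|y_j-y\|\le2\eta$. Since $n_j^p\le n_0^p+2p\gamma j$,
$$t_l-t_k\ge\frac1{2p}\log\frac{n_0^p+2p\gamma l}{n_0^p+2p\gamma k}\ge\frac1{2p}\log\frac{l}{k+n_0^p/\gamma}.$$
By the choice of $C$ in the hypothesis, this exceeds any prescribed multiple of $\log(1/\eta)$.

Put $\bar w=-\frac1{2p}\log h(y)$. By (7), on the interval $[k,l]$ the sequence $w_j$ satisfies the hypothesis of Lemma B.2 with $\theta=C\eta$, for the flow $\dot w=1-e^{2p(w-\bar w)}$. On $[-W,W]^d$, this flow shrinks $\|w-\bar w\|$ by a factor of at least $e^{-ct}$ in time $t$. Applying Lemma B.2 on successive windows of length between 1 and 2 gives
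$$\|w_j-\bar w\|\le Ce^{-c(t_j-t_k)}+C\eta .$$
Choose $j_0$ with $1\le t_l-t_{j_0}\le2$. Then $\|w_j-\bar w\|\le C\eta$ for $j_0\le j\le l$, and so
$$\tfrac12\sum_ie^{2w_{j,i}}\nabla_\Gamma h_i(y_j)=\tfrac12\sum_ih_i(y)^{-1/p}\nabla_\Gamma h_i(y)+O(\eta)=\nabla_\Gamma R_p(y)+O(\eta).$$
The weights $\lambda_j\le1$ are non-increasing, so summation by parts gives $\|\sum_{j=j_0}^{l-1}\lambda_j(y_{j+1}-y_j)\|\le4\eta$. Now (8) on $[j_0,l]$ yields $\|\nabla_\Gamma R_p(y)\|\le C\eta$.

For the second claim, we may assume $\Delta_n(\mu_l,\sigma_l)\le1+\max_\Gamma D_p$. Let $v_i=n\sigma_{l,i}^2h_i(y_l)$. Lemma 4.1 gives
$$\Delta_n(\mu_l,\sigma_l)\ge\tfrac12\sum_i(v_i-1-\log v_i)-Cn^{-1/2}\ge\frac d2\log\frac{\frac1d\sum_iv_i}{\prod_iv_i^{1/d}}-C\eta .$$
The last step minimizes over a common factor in the $v_i$ and uses $n^{-1/2}\le\rho_0\le\eta$. Finally, $v_i=(n/n_l)\,h_i(y)^{1-1/p}e^{O(\eta)}$, so the right-hand side is at least $D_p(y)-C\eta$. □

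### B.6 Proof of Proposition 5.1

*The modes.* Let $AB^\top=Z_1\Xi Z_2^\top$ be a compact singular value decomposition. Then
$$\operatorname{tr}\Xi=\langle Z_1^\top A,Z_2^\top B\rangle\le\tfrac12\big(\|A\|_F^2+\|B\|_F^2\big),$$
with equality exactly when $A=Z_1Z$ and $B=Z_2Z$ for some $Z$ with $ZZ^\top=\Xi$. By von Neumann's trace inequality and the gaps between the $s_j$, the unique minimizer of $\frac12\|X-Y\|_F^2+\nu\|X\|_*$ over matrices of rank at most $q$ is $U_1(\Sigma-\nu I)U_2^\top$. These two facts give the stated $\Gamma$.

*Quadratic growth.* By symmetry it suffices to consider $Q=I$. Work in the singular bases of $Y$. Let $D=(\Sigma-\nu I)^{1/2}$, and let $Y_2$ be the trailing block of $Y$. Split the perturbations $X$ of $A$ and $X'$ of $B$ into their first $q$ rows $X_1,X_1'$ and the remaining rows $X_2,X_2'$. The Hessian form is
$$\|X_1D+DX_1'^\top\|_F^2+\nu\|X_1-X_1'\|_F^2+\|X_2\Sigma^{1/2}\|_F^2+\|X_2'\Sigma^{1/2}\|_F^2-2\langle Y_2,X_2X_2'^\top\rangle .$$
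The last three terms sum to at least $(s_q-s_{q+1})(\|X_2\|_F^2+\|X_2'\|_F^2)$. The kernel therefore consists of $X_2=0$, $X_2'=0$ and $X_1=X_1'=D\Omega$ with $\Omega$ skew-symmetric. This is the tangent space of $\Gamma$, so $V$ grows quadratically near $\Gamma$. Weight decay gives quadratic growth at infinity, and compactness covers the region in between.

*The reduced objective.* Put $M=Q^\top\Sigma Q$. The curvature in any entry of column $j$ of $A$ is $(B^\top B)_{jj}+\nu=M_{jj}>0$, and the same holds with $A$ and $B$ exchanged. This proves Assumption 3.1 and the formula for $R$.

By Hadamard's inequality, $R$ is minimal exactly when $M$ is diagonal, that is, when $Q$ is a signed permutation. For $Q=e^\Omega$,
$$\sum_j\log M_{jj}=\log\det\Sigma+\sum_{j<l}\frac{(s_j-s_l)^2}{s_js_l}\,\Omega_{jl}^2+O(\|\Omega\|^3).$$
So $Q=I$ is non-degenerate, and by symmetry so are the other minimizers.

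*The other critical points.* Consider a critical point of $R$ with $M_{jl}\ne0$ for some $j\ne l$, and rotate columns $j$ and $l$ by an angle $\alpha$. The other diagonal entries of $M$ do not change, and neither does $M_{jj}M_{ll}-M_{jl}^2$. The entry $M_{jl}$ varies as $\varrho\cos(2\alpha-\alpha_0)$ with $\varrho\ne0$. Criticality and $M_{jl}\ne0$ place $\alpha=0$ at a maximum of $M_{jl}^2$, where its second derivative is $-8\varrho^2<0$. Hence the Hessian of $R$ has a negative direction.

The critical points of $G$ are the points $(y,-\frac12\log h(y))$ with $y$ critical for $R$, and $G=R$ on the graph $w=-\frac12\log h(y)$. So every critical point of $G$ other than a global minimizer has a negative Hessian direction. At such a point, $D\Phi_1$ has an eigenvalue greater than one.

The function $G$ is analytic and has compact sublevel sets, so every trajectory converges by Theorem A.2. By Theorem A.3 applied to $\Phi_1$, almost every trajectory converges to a global minimizer. Finally, $R(y^\circ)>R_*$ for all but finitely many $y^\circ$. □
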